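\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\title{Reverse quantum state diffusion from a random normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Quantum state diffusion represents a Lindblad evolution by random trajectories of unit vectors. Vu and Rebentrost derived the equation of the time-reversed trajectories using the differential geometry of complex projective space. We give a short proof of their theorem, for every dimension and every Lindbladian, that stays in $\C^d$ and in It\^o form. Multiplying the state vector by one random complex constant leaves its equation unchanged and gives it an ordinary Lebesgue density. The geometric term of the backward drift is then the trace of the noise operator. A single integration by parts identifies the reversed noise, and the backward equation is the forward one read from the other end. The proof also shows that this equation holds trajectory by trajectory, with an explicit noise.
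\end{abstract}

\section{Introduction}\label{sec: intro}
A quantum system in contact with a memoryless environment evolves according to a Lindblad equation \cite{lindblad, gks}. Quantum state diffusion \cite{gisin} writes the solution as an average over pure states, each of which follows a stochastic differential equation (SDE) known as Gisin's equation. Running these trajectories backward in time turns a noisy ensemble of states into the original one, which is the principle of diffusion-based generative models. For general Lindbladians, the reverse dynamics was first derived by Bompais, Gu\c{t}\u{a} and Garrahan \cite{bgg}, in the case of real noise. Vu and Rebentrost \cite[Theorem~1]{vr} independently obtained an explicit backward SDE for Gisin's equation. Besides the score, its drift contains the coefficient $\tr L_k-d\langle L_k\rangle$ for each jump operator $L_k$, which they compute as a divergence on complex projective space.

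How much geometry does this result need? The classical reversal formula \cite{anderson, hp, pardoux} asks for a density with respect to Lebesgue measure. Unit vectors have none in $\C^d$, and their projectors have none among Hermitian matrices. This is the reason for working on a manifold in \cite{vr}.

The obstacle can be removed at no cost, because Gisin's equation is homogeneous and preserves the norm. We multiply the state vector, once and for all, by an independent random complex number. The new vector describes the same state and solves the same equation. It also has a Lebesgue density on $\C^d$, the density of the state times a fixed radial factor. The noise fields are $z\mapsto B_kz$ with $B_k=L_k-\langle L_k\rangle$. They do not act on the radial factor, and by Euler's identity their divergence is the same as if $B_k$ were a constant matrix:
\[
\tr B_k=\tr L_k-d\langle L_k\rangle .
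\]
This gives an integration by parts formula (Lemma \ref{lem: ibp}), from which we obtain the reversed noise (Lemma \ref{lem: noise}) and the backward SDE (Theorem \ref{thm: main}).

Section \ref{sec: qsd} fixes the notation and lists the textbook facts that we use. Sections \ref{sec: reversal} and \ref{sec: backward} contain the whole proof, and Section \ref{sec: discussion} comments on its scope. Appendix \ref{app: law} deduces the law of the backward ensemble.

\paragraph{Comparison with the work by Vu and Rebentrost.} The proof in \cite{vr} has five stages. It converts Gisin's equation into a Stratonovich equation for the projector, reverses a Fokker-Planck equation in local coordinates on a Riemannian manifold, and rewrites the result in terms of real and then complex vector fields. It then computes the Fubini-Study divergence of these fields from the Jacobian of a projective map, by comparing volumes of cones. Finally it returns to the state vector and to It\^o form. The proof below has no generator, no Fokker-Planck equation, no calculus on manifolds, no Jacobian and no equation for the projector. The divergence computation shrinks to the line \eqref{eq: trace}. The one calculation common to both proofs is the covariation \eqref{eq: covariation}, which appears in \cite{vr} as the It\^o-Stratonovich correction.

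The shorter argument also gives more. Reversing a Fokker-Planck equation matches the distributions at each single time, and for the statement about trajectories \cite{vr} relies on the general theory. Here that statement is proved directly, and no time-reversal theorem is quoted.

\paragraph{Comparison with other work.} The derivation in \cite{bgg} uses Bayes' rule and the Kolmogorov equations in the space of Hermitian matrices. The law of the state is singular there, and the resulting formula has to be read as a distribution \cite[Appendix~H]{vr}. Other reverse dynamics, for specific measurement schemes, are constructed in \cite{liu, gabbassov}. One can also start from a general reversal theorem on submanifolds \cite{ea} or, for Brownian noise, on Riemannian manifolds \cite{debortoli}, but one must then still compute the geometric term.

The probabilistic part of our proof is classical. In Euclidean space, the formula for the reversed noise goes back to Anderson \cite{anderson}. The martingale argument of \S\ref{subsec: noise} and the reversal of the stochastic integral in Section \ref{sec: backward} follow Pardoux \cite{pardoux}; they are short, and we give them in full. Lifting a measure from the sphere to the ambient space is a familiar device as well. It underlies the cones of \cite[Appendix~A]{vr} and is used for sampling in \cite{lie}. Our contribution is to lift the whole quantum trajectory by a single constant, so that the Euclidean argument applies to the state vector itself and the geometric term becomes a trace.

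\section{Quantum state diffusion}\label{sec: qsd}
We keep the notation of \cite{vr}. Fix a Hamiltonian $H$ and finitely many jump operators $L_k$ on $\C^d$. Let $\mathcal{P}$ be the set of rank-one projectors. The Fubini-Study measure is the law of the projector onto a uniformly distributed unit vector. We regard a function on $\mathcal{P}$ as a function of $z\in\C^d\setminus\{0\}$ through $\psi=zz^\dagger/\|z\|^2$, so that it is unchanged when $z$ is multiplied by a nonzero complex number. Examples are $\langle O\rangle:=z^\dagger Oz/\|z\|^2$ and
\begin{gather*}
l_k:=\langle L_k\rangle,\qquad B_k:=L_k-l_k,\qquad \bar l:=-\sum_k\langle B_k^\dagger B_k\rangle,\\
A:=-iH+\sum_k\Big(l_k^*L_k-\frac12L_k^\dagger L_k-\frac12|l_k|^2\Big).
\end{gather*}
Complex conjugation is always denoted by a star. Gisin's equation is the It\^o SDE
\begin{align}
dz=Az\,dt+\sum_kB_kz\,d\xi_k,\qquad d\xi_j\,d\xi_k^*=\delta_{jk}\,dt,\qquad d\xi_j\,d\xi_k=0,
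\label{eq: gisin}
\end{align}
with complex Wiener processes $\xi_k$ independent of the initial state. It preserves $\|z\|$, because $\langle B_k\rangle=0$ and $2\,\mathrm{Re}\langle A\rangle=\bar l$. Let $|\psi_t\rangle$, $0\le t\le T$, be a solution of norm one and let $\psi_t$ be its projector. The mean $\rho(t)=\E[\psi_t]$ solves the Lindblad equation \cite{gisin}
\begin{align}
\frac{d\rho}{dt}=\mathcal{L}(\rho):=-i[H,\rho]+\sum_k\Big(L_k\rho L_k^\dagger-\frac12\{L_k^\dagger L_k,\rho\}\Big).
\label{eq: lindblad}
\end{align}
As in \cite[Section~3]{vr}, we assume throughout that for $t>0$ the projector $\psi_t$ has a density $p_t$ with respect to the Fubini-Study measure, smooth and positive on $(0,T]\times\mathcal{P}$. The initial law need not have a density, and the noise may be degenerate.

Let $\partial_j:=\frac12(\partial/\partial\,\mathrm{Re}\,z_j-i\,\partial/\partial\,\mathrm{Im}\,z_j)$, so that $\partial_jz_j=1$ and $\partial_jz_j^*=0$. The derivative along the $k$-th noise field is $\partial_{B_k}:=\sum_j(B_kz)_j\,\partial_j$. It satisfies
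\begin{align}
\partial_{B_k}\|z\|^2=z^\dagger B_kz=0 .
\label{eq: radial}
\end{align}
Consequently $\partial_{B_k}\psi=B_k\psi$, so on functions of the projector it agrees with the derivative $\partial_{B_k}$ of \cite{vr}. The coefficients of the backward drift are
\begin{align}
\Lambda_{k,t}:=\tr L_k-d\,l_k+\partial_{B_k}\log p_t=\tr B_k+\partial_{B_k}\log p_t .
\label{eq: Lambda}
\end{align}

Besides It\^o's formula and It\^o's isometry, we use three textbook facts.
\begin{enumerate}
\item[(a)] An autonomous It\^o equation in $\mathbb{R}^n$ with smooth, compactly supported coefficients has a unique strong solution $X$, which is Markov. For smooth, compactly supported $f$, the function $(s,x)\mapsto\E[f(X_s)\mid X_0=x]$ is of class $C^{1,2}$ on $[0,\infty)\times\mathbb{R}^n$. No ellipticity is required \cite[Chapter~5]{friedman}.
\item[(b)] Let $U$ be continuous and adapted, and let $V$ be a continuous semimartingale. Write $\Delta_n$ for the increment over the interval $[t_n,t_{n+1}]$ of a partition. As the mesh tends to zero, $\sum_nU(t_n)\Delta_nV\to\int U\,dV$ in probability. If $U$ is also a semimartingale, $\sum_n\Delta_nU\,\Delta_nV$ tends in probability to the covariation $\int dU\,dV$ \cite[Chapter~IV]{ry}.
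\item[(c)] L\'evy's theorem: continuous complex martingales that start at zero and have the covariations in \eqref{eq: gisin} are independent complex Wiener processes with respect to the given filtration \cite[Theorem~IV.3.6]{ry}.
\end{enumerate}

\section{Time reversal of the noise}\label{sec: reversal}
\subsection{A random normalization}\label{subsec: normalization}
Let $c$ be a complex random variable, independent of the initial state and of the noise, with a smooth rotation-invariant density supported in $1\le|c|\le2$. Put
\begin{align*}
z_t:=c\,|\psi_t\rangle .
\end{align*}
The factor $c$ does not change $A$ or $B_k$, so $z_t$ solves \eqref{eq: gisin}. It stays in the shell $1\le\|z\|\le2$. We may therefore cut off the coefficients smoothly outside this shell, near zero and near infinity, and fact (a) applies.

The unit vector $z_t/|c|$ is independent of the radius $|c|$. Its projector has density $p_t$, and given the projector its phase is uniform. It thus has density $p_t$ with respect to the uniform law on the sphere. By polar coordinates, $z_t$ has the Lebesgue density
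\begin{align*}
q_t(z)=\chi(\|z\|^2)\,p_t(z)
\end{align*}
on $\C^d$, where $\chi$ is smooth and supported in $[1,4]$.

Applying $\partial/\partial\lambda$ to $l_k(\lambda z)=l_k(z)$ at $\lambda=1$ gives Euler's identity $\sum_jz_j\partial_jl_k=0$. Hence
\begin{align}
\sum_j\partial_j(B_kz)_j=\tr B_k-\sum_jz_j\,\partial_jl_k=\tr B_k .
\label{eq: trace}
\end{align}
By \eqref{eq: radial}, $\partial_{B_k}$ annihilates $\chi(\|z\|^2)$. For any $C^1$ function $g$, the product rule therefore gives
\begin{align*}
\sum_j\partial_j\big(g\,q_t\,(B_kz)_j\big)=\big(\partial_{B_k}g+\Lambda_{k,t}\,g\big)\,q_t .
\end{align*}
The left-hand side is a sum of derivatives of compactly supported functions, so its integral over $\C^d$ vanishes. We have proved the following.

\begin{lemma}[Integration by parts]\label{lem: ibp}
For $0<t\le T$ and every $C^1$ function $g$ on $\C^d$,
\begin{align}
\E\big[\partial_{B_k}g(z_t)\big]=-\E\big[\Lambda_{k,t}(z_t)\,g(z_t)\big].
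\label{eq: ibp}
\end{align}
\end{lemma}

\subsection{The reversed Wiener processes}\label{subsec: noise}
For $0\le\tau<T$ define
\begin{align}
y_\tau:=z_{T-\tau},\qquad \beta_k(\tau):=\xi_k(T-\tau)-\xi_k(T),\qquad \tilde\xi_k(\tau):=\beta_k(\tau)-\int_{T-\tau}^T\Lambda^*_{k,t}(z_t)\,dt .
\label{eq: reversed noise}
\end{align}
Let $(\mathcal{G}_\tau)$ be the completed filtration generated by $y$ and all the $\beta_k$. The $\tilde\xi_k$ are continuous, integrable and adapted to it. We show that they are martingales.

Fix $0<a<b\le T$ and consider the increment
\begin{align*}
\eta:=\tilde\xi_k(T-b)-\tilde\xi_k(T-a)=\xi_k(b)-\xi_k(a)+\int_a^b\Lambda^*_{k,t}(z_t)\,dt .
\end{align*}
Since $z$ is a strong solution, $\mathcal{G}_{T-b}$ is generated by $z_b$ and the increments of the noise after time $b$. These increments are independent of $(\eta,z_b)$, so $\E[\eta\mid\mathcal{G}_{T-b}]=\E[\eta\mid z_b]$. It is therefore enough to prove that $\E[\eta^*f(z_b)]=0$ for every real, smooth, compactly supported $f$.

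For $a\le t\le b$ let $g_t(z)$ be the expected value of $f$ after running the cut-off equation from $z$ for a time $b-t$. By the Markov property, $g_t(z_t)$ is the conditional expectation of $f(z_b)$ given the past up to time $t$, and hence a forward martingale. By (a), It\^o's formula applies to it, and its $dt$ term must vanish:
\begin{align*}
f(z_b)=g_a(z_a)+\sum_j\int_a^b\Big(\partial_{B_j}g_t(z_t)\,d\xi_j+\big(\partial_{B_j}g_t(z_t)\big)^*d\xi_j^*\Big).
\end{align*}
The integrands are bounded, since $z_t$ stays in the shell. Using in turn It\^o's isometry, Lemma \ref{lem: ibp} and the description of $g_t(z_t)$ as a conditional expectation, we find
\begin{align*}
\E\big[\big(\xi_k(b)-\xi_k(a)\big)^*f(z_b)\big]&=\int_a^b\E\big[\partial_{B_k}g_t(z_t)\big]\,dt\\
&=-\int_a^b\E\big[\Lambda_{k,t}(z_t)\,g_t(z_t)\big]\,dt=-\int_a^b\E\big[\Lambda_{k,t}(z_t)\,f(z_b)\big]\,dt .
\end{align*}
This is $\E[\eta^*f(z_b)]=0$, so the $\tilde\xi_k$ are martingales.

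By (b), their covariations are limits of sums of products of increments. Such limits are unaffected by reversing the direction of time or by adding a continuous term of finite variation. The $\tilde\xi_k$ thus have the same covariations as the $\xi_k$, and (c) gives the next statement.

\begin{lemma}[Reversed noise]\label{lem: noise}
The $\tilde\xi_k$ are independent complex Wiener processes with respect to $(\mathcal{G}_\tau)_{0\le\tau<T}$.
\end{lemma}

\section{Backward SDE}\label{sec: backward}
It remains to read \eqref{eq: gisin} from the final time. Reversing time exchanges the two endpoints of each interval in an It\^o sum, so we need the covariation of $U_k:=B_kz=L_kz-l_kz$ with $\xi_k$. By \eqref{eq: gisin}, $dz\,d\xi_k=0$ and $dz^\dagger d\xi_k=z^\dagger B_k^\dagger\,dt$. As $\|z\|$ is constant and $\langle B_k^\dagger\rangle=0$, this gives $dl_k\,d\xi_k=\langle B_k^\dagger L_k\rangle\,dt=\langle B_k^\dagger B_k\rangle\,dt$. Therefore
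\begin{align}
\sum_kdU_k\,d\xi_k=-z\sum_kdl_k\,d\xi_k=\bar l\,z\,dt .
\label{eq: covariation}
\end{align}

By Lemma \ref{lem: noise}, each $\beta_k$ is a semimartingale for $(\mathcal{G}_\tau)$. We can thus apply (b) in both directions of time, with the same partitions of $[T-\tau,T]$:
\begin{align*}
\int_0^\tau B_ky\,d\beta_k=-\lim\sum_nU_k(t_{n+1})\,\Delta_n\xi_k=-\int_{T-\tau}^TU_k\,d\xi_k-\int_{T-\tau}^TdU_k\,d\xi_k .
\end{align*}
On the other hand, \eqref{eq: gisin} says that
\begin{align*}
y_\tau-y_0=-\int_{T-\tau}^TAz\,dt-\sum_k\int_{T-\tau}^TU_k\,d\xi_k .
\end{align*}
Together with \eqref{eq: covariation} and \eqref{eq: reversed noise}, these two identities give
\begin{align*}
dy=(-A+\bar l)\,y\,d\tau+\sum_kB_ky\,d\beta_k,\qquad d\beta_k=d\tilde\xi_k+\Lambda_{k,T-\tau}^*(y_\tau)\,d\tau .
\end{align*}
We divide by $|c|=\|y_0\|$, which is constant in time and $\mathcal{G}_0$-measurable, to return to a unit vector. Finally, the calculation \eqref{eq: covariation} used only the noise coefficients and the constancy of the norm, so it holds for the backward equation too. The Stratonovich drift is then obtained by subtracting $\bar l/2$ from the It\^o drift. This completes the proof of \cite[Theorem~1]{vr}, in the following pathwise form.

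\begin{theorem}[Backward quantum state diffusion]\label{thm: main}
Let $d$, $H$ and the $L_k$ be arbitrary, and let $|\psi_t\rangle$ be a normalized solution of \eqref{eq: gisin} whose projector has a smooth positive density $p_t$ for $t>0$. Represent the time-reversed state by $|\tilde\psi_\tau\rangle:=e^{i\theta}|\psi_{T-\tau}\rangle$, where $e^{i\theta}=c/|c|$ is an independent uniform global phase, constant in time. Then, for $0\le\tau<T$ and with $t=T-\tau$,
\begin{align}
|d\tilde\psi\rangle=\Big[-A+\bar l+\sum_k\Lambda_{k,t}^*\,(L_k-l_k)\Big]|\tilde\psi\rangle\,d\tau+\sum_k(L_k-l_k)|\tilde\psi\rangle\,d\tilde\xi_k
\label{eq: backward}
\end{align}
in the It\^o sense. Here $\Lambda_{k,t}$ is given by \eqref{eq: Lambda}, and the $\tilde\xi_k$ of \eqref{eq: reversed noise} are independent complex Wiener processes for a filtration to which $|\tilde\psi\rangle$ is adapted. In Stratonovich form, the drift operator is $-(A-\frac12\bar l)+\sum_k\Lambda^*_{k,t}(L_k-l_k)$.
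\end{theorem}

The projector of $|\tilde\psi_\tau\rangle$ is exactly $\psi_{T-\tau}$. In \cite{vr} the backward vector is determined up to an unspecified phase, and the theorem shows that a constant one suffices. The equation also extends to the endpoint. As $\tau\uparrow T$ the state converges, and so do the stochastic integrals, whose integrands are bounded. Hence \eqref{eq: backward} holds on $[0,T]$, with the drift integral read as an improper integral if the score is singular at $t=0$.

In applications one solves \eqref{eq: backward} with fresh noise. Uniqueness in law shows that this reproduces the reversed trajectories, and \cite[Corollary~1]{vr} follows with no further calculation. The details are in Appendix \ref{app: law}.

\begin{corollary}[Law of the backward ensemble]\label{cor: law}
Consider any normalized solution of \eqref{eq: backward} whose initial value is independent of its driving noise and has a projector with density $p_T$. Its process of projectors has the same law as $(\psi_{T-\tau})_{0\le\tau<T}$. In particular, its density matrix satisfies $d\tilde\rho/d\tau=-\mathcal{L}(\tilde\rho)$.
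\end{corollary}

\section{Discussion}\label{sec: discussion}
Each term of the backward drift has an elementary origin. The term $-A$ comes from reading the equation backward, and $\bar l$ from exchanging the endpoints in the It\^o sums. The coefficient $\Lambda_{k,t}^*$ is the drift that the reversed noise acquires once the state is known. It is a trace plus a score, by the product rule.

Beyond Lemma \ref{lem: ibp}, the proof of Theorem \ref{thm: main} needs only that $\int_a^T\E|\Lambda_{k,t}(z_t)|\,dt$ be finite for $a>0$. The theorem therefore remains true when $p$ is only $C^1$ and is allowed to vanish, with the score set to zero where $p_t=0$. Indeed, the derivative of a non-negative function vanishes at its zeros, so $p_t\,\partial_{B_k}\log p_t=\partial_{B_k}p_t$ everywhere. This gives both \eqref{eq: ibp} and the integrability.

We have not revisited the error bounds of \cite{vr} for the depolarizing channel. The bounds on the choice of prior and on the time step use the spectrum and the curvature of complex projective space, and our argument does not replace these tools.

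\appendix
\section{Proof of Corollary \ref{cor: law}}\label{app: law}
We compare the given solution with the one constructed in Theorem \ref{thm: main}.

\begin{proof}
Multiply the given solution by an independent uniform phase. The projectors do not change, and the new vector still solves \eqref{eq: backward}. As in \S\ref{subsec: normalization}, its initial value now has density $p_T$ with respect to the uniform law on the sphere, and so does $|\tilde\psi_0\rangle$.

For each $\delta>0$, the coefficients of \eqref{eq: backward} are smooth on $[0,T-\delta]\times(\C^d\setminus\{0\})$. After a cutoff away from the unit sphere they are globally Lipschitz. For an It\^o equation with Lipschitz coefficients, the initial law determines the law of the solution \cite[Chapter~5]{friedman}. The two processes therefore have the same law on $[0,T-\delta]$ for every $\delta$, and so on $[0,T)$. In particular $\tilde\rho(\tau)=\rho(T-\tau)$, and \eqref{eq: lindblad} gives the last claim.
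\end{proof}

\end{document}
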